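# THE LIMIT OF ACCURACY OF MATRIX DISCRETIZATION FOR STABLE ALGORITHMS MINIMIZING A RANDOM QUADRATIC FUNCTIONAL

Claude

*Autonomous unpublished manuscript*

**1.** We determine how accurately a stable algorithm that sees only a discretized matrix can satisfy the conditions for a local minimum of the functional

$$E=-\tfrac12\sum_{i,j=1}^N s_iA_{ij}s_j,\qquad s_i=\pm1. \tag{1}$$

The matrix is symmetric with zero diagonal. Its entries $A_{ij}$, $i<j$, are independent and have a common law with mean zero and finite variance. The error of a configuration $S=(s_1,\dots,s_N)$ is the fraction of spins that point against the true local field:

$$P=N^{-1}\#\{i:\ s_iH_i<0\},\qquad H_i=\sum_jA_{ij}s_j. \tag{2}$$

At a minimum of the discretized functional, $P$ measures how often the true and discretized fields disagree in sign. Kryzhanovsky, Kryzhanovsky and Malsagov [1] judge a discretization by this disagreement. For uniformly distributed entries and $2m+1$ levels they obtain values of order $1/m$, both at a random point and at a minimum of (1).

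Our aim is to find how far this order can be lowered. For uniform entries, with $N\to\infty$ at a fixed large $m$, we prove that the least error attainable by stable (overlap-concentrated) algorithms is

$$P\asymp\frac{\ln\ln m}{m^2\sqrt{\ln m}}. \tag{3}$$

The lower bound and the construction match up to a constant factor. The construction does not stop at a minimum of the discretized functional. It deliberately turns a few spins against their fields in order to protect the others.

**2. Minimization algorithms.** Let $J$ be a symmetric matrix with zero diagonal. Assume that the variables $\sqrt N J_{ij}$, $i<j$, are independent and have a fixed subgaussian law with mean 0 and variance 1. For vectors put $x\cdot y=N^{-1}\sum x_iy_i$ and $\|x\|^2=x\cdot x$. The letters $c,C$ denote positive absolute constants that may change from line to line, $\xi$ is a standard normal variable, and $\Phi$ is its distribution function.

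We use two standard facts. First, $\mathbb E(\|J\|-5/2)_+\to0$. Second, the bounds $\|J\|\le3$ and $\max|J_{ij}|\le N^{-1/2}\ln N$ fail with probability smaller than any power of $N$.

An algorithm is a map $S=S(J,\omega)\in\{\pm1\}^N$, where $\omega$ is independent internal randomness. Let $J_t$ be obtained from $J$ by resampling each entry independently with probability $t$. The algorithm is *stable* if

$$\sup_{0\le t\le1}\operatorname{Var}\big[S(J,\omega)\cdot S(J_t,\omega)\big]\to0\qquad(N\to\infty). \tag{4}$$

This is the overlap concentration of Huang and Sellke [2], written in a form suited to discrete entries. It places no limit on running time.

The output is described by the stabilities of its spins and their distribution function:

$$\lambda_i=s_i(JS)_i,\qquad F_S(r)=N^{-1}\#\{i:\ \lambda_i\le r\}.$$

The marginal stability argument of spin glass physics predicts $F_S(r)\asymp r^2$ at the minima reached by descent [3,4]. On the other hand, for Gaussian and Bernoulli entries there exist configurations in which the stabilities are separated from zero by a gap [5,6]. The closest earlier result is that of Huang and Sellke [7]. They prove, for Gaussian entries, that for each $\gamma>0$ there is some $\delta>0$ such that Lipschitz algorithms and polynomials of degree $o(N)$ fail to reach $F_S(\gamma)\le\delta$. Their theorem leaves the order of $\delta(\gamma)$ undetermined. For the perceptron, the laws of margins attainable by Lipschitz algorithms are characterized in [8].

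Our lower bound uses many correlated copies of an algorithm, an idea taken from [9] and [2]. Our construction uses matrix products with martingale increments, as in [10,11]. Its last step resembles the rule of Kim and Roche [12], in which a small group of coordinates votes in favour of the weakest constraints.

**3. Discretization procedure.** As in [1], divide the real line into finitely many intervals and replace $A_{ij}$ by its conditional mean $a_{ij}$ on the interval containing it. Let $\sigma_a$ and $\sigma_A$ be the standard deviations of $a_{ij}$ and $A_{ij}$. Their correlation coefficient is $\rho=\sigma_a/\sigma_A$. Put

$$\varepsilon=\frac{\sqrt{1-\rho^2}}{\rho},\qquad J=\frac{a}{\sigma_a\sqrt N}.$$

For the uniform law and $2m+1$ equal intervals, $\varepsilon^2=1/(4m(m+1))$. Hence (3) is a special case of the following theorem.

**Theorem 1.** *Fix the law of $A_{ij}$ and a discretization with $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is an absolute constant. Put*

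$$P_*=\frac{\varepsilon^2\ln\ln(1/\varepsilon)}{\sqrt{\ln(1/\varepsilon)}}.$$

*(a) Every stable algorithm with input $J$ has $P\ge cP_*$ with probability tending to one.*

*(b) Some stable algorithm with input $J$ has $P\le CP_*$ with probability tending to one. It uses coordinatewise operations and a number of multiplications by $J$ that does not depend on $N$.*

The proof also finds the order of $\delta(\gamma)$ for stable algorithms.

**Theorem 2.** *Let $J$ be as in Section 2. Fix $0<\gamma\le\gamma_0$, where $\gamma_0$ is an absolute constant, and put $\delta_*=\gamma^2/\sqrt{\ln(1/\gamma)}$.*

*(a) Every stable algorithm has $F_S(\gamma)\ge c\delta_*$ with probability tending to one.*

*(b) Some stable algorithm of the kind described in Theorem 1(b) has $F_S(\gamma)\le C\delta_*$ with probability tending to one.*

To connect the error with the stabilities, write $s_iH_i/(\sigma_a\sqrt N)=\lambda_i+n_i$. Given $(a,\omega)$, the residuals $A_{ij}-a_{ij}$ are independent and centered, and their laws come from a finite list. The conditional variance of $n_i$ tends to $\varepsilon^2$ in probability, uniformly in $i$, by Hoeffding's inequality. Two rows share only one entry, so each pair $(n_i,n_j)$ is asymptotically a pair of independent normal variables. Chebyshev's inequality gives

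$$P-\hat P\to0\ \text{ in probability},\qquad \hat P=N^{-1}\sum_i\Phi(-\lambda_i/\varepsilon). \tag{5}$$

**4. Fluctuations of the local field.** Fix $\delta>0$ below a sufficiently small absolute constant and put

$$r_0^2=\delta\sqrt{\ln(1/\delta)}.$$

Call a spin *reversed* if $\lambda_i<-\sqrt\delta$. This section and the next prove that $\delta N$ reversed spins cannot open a gap wider than $Cr_0$.

**Proposition.** *Let the algorithm be stable. Suppose that, along a sequence of $N$, there are events $\Omega$ determined by $(J,\omega)$, with probabilities bounded away from zero, on which at most $\delta N$ spins are reversed. Put $F(r)=\mathbb E[F_S(r)\mid\Omega]$. Then, for large $N$ in this sequence,*

$$F(r)\le Cr^2\ \text{ for all } r\ge r_0,\qquad F(r)\ge cr^2\ \text{ for each fixed } r\in[Cr_0,c]. \tag{6}$$

*Choice of scale.* Let $\varphi(t)$ be the mean of the overlap in (4). The Hoeffding decomposition gives $\varphi(t)=\sum_dW_d(1-t)^d$ with $W_d\ge0$ and $\varphi(0)=1$. Thus $1-\varphi$ is continuous and concave.

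We claim that $1-\varphi(1)\ge c_0=10^{-3}$ for large $N$. The vector $S'=S(J_1,\omega)$ is independent of $J$. By the argument used for (5), with probability tending to one, at least $0.15N$ indices have $s_i'(JS')_i\le-1$. If the claim fails, (4) gives $\|S-S'\|^2\le3c_0$ with probability tending to one along a subsequence. Then at most $c_0N$ spins differ, and at most $108c_0N$ fields differ by more than $1/2$. So at least $0.04N$ spins have $\lambda_i\le-1/2$, which is impossible on $\Omega$.

Consequently, for each fixed $x\in[r_0^2,c_0/2]$ there is $t\le x/c_0\le1/2$ with $\varphi(t)=1-x$. Since $\delta/x\le(\ln(1/\delta))^{-1/2}$, we may assume $\delta\le x/100$.

*Copies.* Retain each entry of $J$ with probability $1-t$. Let $\mathcal P$ be generated by $\omega$, the retained positions and their values. Let $J^0=\mathbb E[J\mid\mathcal P]$ be the retained matrix. By Jensen's inequality, $\|J^0\|\le3$ with probability tending to one. Fill the remaining positions independently $k$ times to obtain matrices $J^1,\dots,J^k$.

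Now change the law. Draw $(\mathcal P,J^1)$ conditionally on $\Omega$, and draw the other copies independently from the resulting conditional law given $\mathcal P$. The new law has density at most $1/(\Pr(\Omega)\pi^{k-1})$ with respect to the old one, where $\pi=\Pr(\Omega\mid\mathcal P)$. It gives the event $\pi<\eta$ probability at most $\eta/\Pr(\Omega)$. Hence, for fixed $k$, events of vanishing probability under the old law have vanishing probability under the new one.

Until the Proposition is proved we use the new law unless stated otherwise. We write $\langle f\rangle=N^{-1}\sum_i\mathbb Ef_i$, and denote the first two outputs by $S,S'$ and the first matrix by $J$. Put

$$\mu=\mathbb E[S\mid\mathcal P],\qquad v=S-\mu,\qquad D_i=\{s_i\ne s_i'\},\qquad p_i=\Pr(D_i\mid\mathcal P)=\tfrac12(1-\mu_i^2).$$

Let $\sigma_i=\operatorname{sign}\mu_i$, with $\operatorname{sign}0=1$. Then $\Pr(s_i\ne\sigma_i\mid\mathcal P)\le p_i$. By (4), $N^{-1}\sum p_i\to x/2$ in probability.

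Let $\Gamma$ be the conditional covariance matrix of $S$. Centering in each copy is an orthogonal projection, so

$$N^{-2}\,\mathbb E\sum_{i,j}\Gamma_{ij}^2=\mathbb E(v\cdot v')^2\le\mathbb E(S\cdot S'-1+x)^2\to0.$$

For a $\mathcal P$-measurable set $T$, let $v_T$ equal $v$ on $T$ and zero elsewhere. The last bound and the identity $v_i^2=2p_i-2\mu_iv_i$ give, in probability,

$$v_T\cdot v_T'\to0,\qquad \|v_T\|^2-\frac2N\sum_{i\in T}p_i\to0. \tag{7}$$

*Two kinds of spins.* Let $G_i$ be the event that $D_i$ occurs and spin $i$ is reversed in neither of the two copies. Put

$$T_1=\{i:\ \Pr(G_i\mid\mathcal P)\ge p_i/2\},$$

and let $T_2$ be its complement. For $i\in T_2$, the number $p_i$ is at most four times the conditional probability that spin $i$ is reversed. Hence $N^{-1}\sum_{T_2}p_i\le4\delta$. Also $x/4\le\langle1_G\rangle\le x$ for large $N$. Define

$$\Theta_l=\langle1_{T_l}\,p\ln(e/p)\rangle\quad(l=1,2),\qquad L=1+\Theta_1/x.$$

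Jensen's inequality gives $\Theta_2\le C\delta\ln(1/\delta)$. Since $x\ge r_0^2$,

$$\delta\,\Theta_2\le Cx^2. \tag{8}$$

This inequality is the source of the square root of the logarithm.

Decompose the field as $JS=b+g$ with $g=g^{(1)}+g^{(2)}$, where

$$b=J^0\mu,\qquad g^{(1)}=J(\mu+v_{T_1})-J^0\mu,\qquad g^{(2)}=Jv_{T_2}.$$

If the vectors here were deterministic, the coordinates of $g^{(1)}$ and $g^{(2)}$ would have, under the old law and up to $O(1/N)$, the variances

$$\kappa_1=(1-t)\|v_{T_1}\|^2+t\|\mu+v_{T_1}\|^2,\qquad \kappa_2=\|v_{T_2}\|^2.$$

By (7), $\kappa_1\in I_1=[x/4,1002x]$ and $\kappa_2\in I_2=[0,9\delta]$ with probability tending to one. The next lemma bounds the departure of each part from a normal law by the entropy of its own group of spins.

**Lemma 1.** *Let $\mathcal T$ be a family of bounded Lipschitz functions that is independent of $N$ and compact in the uniform norm. For every $\mathcal P$-measurable choice $\psi_i\in\mathcal T$ and for $l=1,2$,*

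$$\langle\psi(g^{(l)})\rangle\le2\Theta_l+\langle\Lambda_l(\psi)\rangle+o(1),\qquad \Lambda_l(\psi)=\max_{\kappa\in I_l}\ln\mathbb Ee^{\psi(\sqrt\kappa\,\xi)}. \tag{9}$$

*Proof.* By approximation we may take $\mathcal T$ finite. Fix $k$ and $\eta$, with $1/\eta$ an integer. Write $T=T_l$, and write $g^\alpha$ for the vector $g^{(l)}$ of copy $\alpha$. Round $\mu$ to the nearest vector $\hat\mu$ with coordinates in $\{-1+\eta,-1+2\eta,\dots,1-\eta\}$. The triple $(\hat\mu,T,\psi)$ takes at most $e^{MN}$ values, where $M$ depends only on $\eta$ and $\mathcal T$. Let $Q$ be the product law on $\{\pm1\}^T$ with means $\hat\mu_i$.

Call $(\mu,T,S^1_T,\dots,S^k_T)$ admissible if $\kappa_l\in I_l$ for every copy and $|v_T^\alpha\cdot v_T^\beta|\le\zeta_N$ for $\alpha\ne\beta$. If $\zeta_N\to0$ slowly enough, the actual data are admissible with probability tending to one.

Consider all deterministic lists $(\hat\mu,T,\psi,S_T^1,\dots,S_T^k)$ for which some vector rounding to $\hat\mu$ makes the data admissible. For each list fix one such vector. Let $\tilde g^\alpha$ be the fields computed with it in place of $\mu$.

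Under the old law, $(\tilde g_i^\alpha)_{\alpha\le k}$ is a sum of independent centered vectors with third moments $O(N^{-3/2})$. Its covariance differs by $o(1)$ from a diagonal matrix with entries in $I_l$. The central limit theorem gives, uniformly over lists and over $i$,

$$\mathbb Ee^{Y_i}\le1+o(1),\qquad Y_i=\sum_\alpha\big[\psi_i(\tilde g_i^\alpha)-\Lambda_l(\psi_i)\big].$$

Finner's inequality [13] states that $\mathbb E\prod f_i\le\prod(\mathbb Ef_i^2)^{1/2}$ for nonnegative functions of independent variables, provided each variable enters at most two of the functions. The data at position $\{i,j\}$ enter only rows $i$ and $j$. Hence $\mathbb E\exp(\frac12\sum Y_i)\le e^{o(N)}$.

Apply Markov's inequality and sum over the lists. With probability at least $1-e^{-N+o(N)}$, every list satisfies

$$\tfrac12\sum_iY_i\le(M+1)N-\sum_\alpha\ln Q(S_T^\alpha). \tag{10}$$

So (10) holds for the actual list with probability tending to one under the new law.

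When all the matrices have norm at most 3, we have $\|g^\alpha-\tilde g^\alpha\|\le12\eta$. The conditional entropy of $s_i$ is at most $p_i\ln(e/p_i)$. The relative entropy of its law with respect to the marginal of $Q$ is at most $(\mu_i-\hat\mu_i)^2/(1-\hat\mu_i^2)\le\eta$. Therefore $-N^{-1}\mathbb E\ln Q(S_T)\le\Theta_l+\eta$.

Divide (10) by $kN/2$ and take expectations; all terms are then bounded. This gives (9) with the additional error $2(M+1)/k+O_{\mathcal T}(\eta)$. Let $N\to\infty$, then $k\to\infty$, then $\eta\to0$. ∎

Let $u_i\in[0,\infty]$ be $\mathcal P$-measurable and put $\bar\kappa_l=\max I_l$. Take $\psi_i(z)=(|z|\wedge1-2\sqrt{\bar\kappa_l}\,u_i)_+^2/(8\bar\kappa_l)$. Then

$$\Lambda_l(\psi_i)\le\mathbb E\big[e^{\xi^2/8};\ |\xi|>2u_i\big]\le2e^{-u_i^2},$$

and (9) becomes

$$\big\langle(|g^{(l)}|\wedge1-2\sqrt{\bar\kappa_l}\,u)_+^2\big\rangle\le16\bar\kappa_l\big(\Theta_l+\langle e^{-u^2}\rangle\big)+o(1). \tag{11}$$

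Combining $l=1,2$ and using (8), we obtain, for large $N$ and an absolute constant $C_1$,

$$\big\langle(|g|\wedge1-C_1\sqrt x\,u)_+^2\big\rangle\le Cx\big(xL+\langle e^{-u^2}\rangle\big). \tag{12}$$

**5. Lower bound on the error.** Put $K=\max\{1,\ \sup_{r\ge r_0}F(r)/r^2\}$, which is finite. We first bound $L$ by the logarithm of $K$, and then bound $K$ by a multiple of $L$.

*Bound on the entropy.* Take $u_i=\sqrt{\ln(e/p_i)}$. The Cauchy–Schwarz inequality and (8) give

$$\langle1_Du\rangle=\langle pu\rangle\le\sqrt{x\Theta_1}+\sqrt{4\delta\Theta_2}\le Cx\sqrt L.$$

Since $\langle e^{-u^2}\rangle\le x$, inequality (12) and Cauchy–Schwarz now give $\langle1_D(|g|\wedge1)\rangle\le Cx^{3/2}\sqrt L$.

On $D_i$ we have $\lambda_i+\lambda_i'=s_i(g_i-g_i')$. Hence $\lambda_i\le|g_i|+|g_i'|+\sqrt\delta$ on $G_i$. With $y_i=((\lambda_i)_+\wedge1)/\sqrt x$, it follows that

$$\langle1_G\,y\rangle\le Cx\sqrt L. \tag{13}$$

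Let $G_i^+=G_i\cap\{s_i=\sigma_i\}$. By symmetry of the copies, its conditional probability is half that of $G_i$. Thus

$$x/8\le\langle1_{G^+}\rangle\le x,\qquad \Theta_1\le4\langle1_{G^+}\ln(e/p)\rangle.$$

The definition of $K$ gives $\langle1_{y\le z}\rangle\le K(1+z)^2x$ for all $z\ge0$. (For $z\ge x^{-1/2}$ the right side exceeds 1.) Integrating against $3(1+z)^{-4}dz$ gives $\langle(1+y)^{-3}\rangle\le3Kx$. Given $\mathcal P$ and the first copy, the event $s_i'\ne\sigma_i$ has probability at most $p_i$. Therefore

$$\big\langle1_{G^+}(1+y)^{-3}/p\big\rangle\le3Kx.$$

Write $\ln(e/p)=1+\ln\big[(1+y)^{-3}/p\big]+3\ln(1+y)$ and apply Jensen's inequality on $G^+$ to both logarithms. With (13) this gives $L\le C(1+\ln K+\ln L)$, and hence

$$L\le C(1+\ln K). \tag{14}$$

*Bound on the number of small fields.* Let $U\ge4$ be a large absolute constant, chosen below, and assume $x\le x_1=\min(c_0/2,U^{-2})$. Put $B(r)=\langle1_{|b|\le r}\rangle$ and $B_0=B(U\sqrt x)$.

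Let $\chi$ be a Lipschitz function with values in $[0,1]$, equal to 1 below $-(U+3)\sqrt x$ and to 0 above $-(U+2)\sqrt x$. Apply (9) with $\psi_i(z)=-\chi(\sigma_iz)$ when $|b_i|\le U\sqrt x$, and with $\psi_i=0$ otherwise. Since $\min I_1=x/4$,

$$\big\langle1_{|b|\le U\sqrt x}\;\chi(\sigma g^{(1)})\big\rangle\ge c_UB_0-2\Theta_1-o(1),\qquad c_U=(1-e^{-1})\Phi(-2U-6).$$

Suppose that an index contributes to the left side and has $|g_i^{(2)}|\le\sqrt x$. Then $\sigma_i(JS)_i<-\sqrt x$, so either $s_i\ne\sigma_i$ or the spin is reversed. Such indices contribute at most $\langle p\rangle+\delta\le x$.

For the other indices use (11) with $l=2$, taking $u_i=0$ when $|b_i|\le U\sqrt x$ and $u_i=\infty$ otherwise. By (8) they contribute at most $Cx+C(\delta/x)B_0$. Once $U$ is fixed, we take the upper limit on $\delta$ so small that $C\delta/x\le c_U/2$ and $r_0^2\le x_1$. Then

$$B_0\le C_U\,xL, \tag{15}$$

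where $C_U$ depends only on $U$.

Next let $U\sqrt x\le r\le1$. Apply (12) with $u_i=0$ when $|b_i|\le r$ and $u_i=\infty$ otherwise. This gives

$$B(r)\le F(2r)+Cx\,(xL+B(r))/r^2.$$

For large $U$ we conclude that

$$B(r)\le8Kr^2+xL. \tag{16}$$

Finally, put $\beta_i=|b_i|\wedge1$. If $|b_i|>U\sqrt x$ and $|(JS)_i|\le\sqrt x$, then $|g_i|\wedge1\ge3\beta_i/4$. Take $u_i=\beta_i/(2C_1\sqrt x)$ when $|b_i|>U\sqrt x$, and $u_i=\infty$ otherwise. For the indices just described, the squared expression in (12) is at least $x$. Their mean fraction is therefore at most $C(xL+\langle e^{-u^2}\rangle)$. The right side of (16) exceeds 1 for $r\ge1$, so (16) gives

$$\langle e^{-u^2}\rangle\le\sum_{j\ge0}\big(8K\,4^{j+1}U^2x+xL\big)\exp\!\big(-4^jU^2/4C_1^2\big).$$

The coefficient of $Kx$ tends to zero as $U\to\infty$. A spin with $\lambda_i\le\sqrt x$ is either reversed or has $|(JS)_i|\le\sqrt x$. Fixing $U$ large enough and using (15), we obtain

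$$F(\sqrt x)\le CxL+Kx/8. \tag{17}$$

*Completion of the proof of the Proposition.* Apply (14) and (17) at the finitely many scales $x=4^jr_0^2\le x_1$. Every $r\in[r_0,\sqrt{x_1}/2]$ satisfies $r\le\sqrt x<2r$ for one of these scales. For larger $r$ we have $F(r)/r^2\le4/x_1$. Hence

$$K\le C(1+\ln K)+K/2,$$

so $K\le C$. This is the first part of (6).

Now (14) gives $L\le C$ at every fixed scale $x\in[r_0^2,x_1]$. By (13), Markov's inequality and $\langle1_G\rangle\ge x/4$, there is an absolute constant $C_2$ with $\langle1_G1_{y\le C_2}\rangle\ge x/8$. Thus $F(C_2\sqrt x)\ge x/8$ whenever $C_2\sqrt x<1$. This is the second part of (6). ∎

*Proof of Theorem 2(a).* Let $\delta=c_1\delta_*$ and suppose that the probability of $\Omega=\{F_S(\gamma)\le\delta\}$ does not tend to zero. For small $\gamma$ we have $r_0^2\le2c_1\gamma^2$. If the constant $c_1$ is small enough, (6) applies at $r=\gamma$ and gives $\delta\ge F(\gamma)\ge c\gamma^2$. This is false for small $\gamma$. ∎

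*Proof of Theorem 1(a).* Put

$$\ell=\sqrt{\ln(1/\varepsilon)},\qquad \gamma=\varepsilon\sqrt{\ln\ell},\qquad\text{so that}\quad P_*=2\gamma^2/\ell. \tag{18}$$

Let $\delta=c_1\gamma^2/\ell$ and suppose that the probability of $\Omega=\{\hat P\le\delta/2\}$ does not tend to zero. On $\Omega$ we have $F_S(0)\le\delta$. Again $r_0^2\le2c_1\gamma^2$ for small $\varepsilon$, so for small $c_1$ the Proposition gives

$$\delta/2\ge F(\gamma)\,\Phi(-\sqrt{\ln\ell})\ge c\gamma^2\ell^{-3/4}.$$

This is false for small $\varepsilon$. The assertion follows from (5). ∎

**6. Approximate minimum of the functional.** We describe algorithms by the limiting law of one coordinate. A *scheme* consists of:

- a finite-dimensional standard normal vector $\omega$ and independent standard normal variables $\xi_1,\dots,\xi_n$, with $\mathcal F_k=\sigma(\omega,\xi_1,\dots,\xi_k)$;
- orthonormal random variables $e_1,\dots,e_n$, where $e_k$ is $\mathcal F_{k-1}$-measurable.

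For random variables, $\|\cdot\|$ denotes the $L^2$ norm. Let $V$ be the span of the $e_k$, and define two mutually adjoint contractions:

$$Xf=\sum_k\mathbb E[fe_k]\,\xi_k,\qquad Rf=\sum_k\mathbb E[f\xi_k]\,e_k.$$

On $V$, the map $X$ is an isometry onto a space of normal variables. For $s\in V$ with values $\pm1$, define its stability by

$$\lambda=s\,(Xs+Rs).$$

Two extensions of a scheme will be used. We may add coordinates to $\omega$, which supplies new independent randomness. We may also *adjoin* an $\mathcal F_n$-measurable variable not in $V$: its normalized component orthogonal to $V$ becomes $e_{n+1}$, and a new $\xi_{n+1}$ is added. These extensions do not change $X$ on the old space $V$ or $R$ on the old variables.

**Lemma 2.** *Let $s\in V$ take the values $\pm1$, and let $\eta>0$. There is a stable algorithm using coordinatewise operations and $n$ multiplications by $J$ such that, with probability tending to one, $|N^{-1}\sum_i\psi(\lambda_i)-\mathbb E\psi(\lambda)|\le\eta$ for all 1-Lipschitz $\psi$.*

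*Proof.* Approximate the $e_k$ in $L^2$ by smooth functions $f_k(\omega,\xi_1,\dots,\xi_{k-1})$ that are bounded together with their derivatives. The Gram–Schmidt process makes them orthonormal and preserves these properties. Give each coordinate an independent copy of $\omega$ and iterate

$$u^k=Jf^k-\sum_{j<k}\mathbb E[f_k\xi_j]\,f^j,\qquad f_i^k=f_k(\omega_i,u_i^1,\dots,u_i^{k-1}). \tag{19}$$

Gaussian integration by parts gives $\mathbb E[f_k\xi_j]=\mathbb E\,\partial f_k/\partial\xi_j$, so (19) is approximate message passing. We use the state evolution theorem [14, Theorem 2.4]. For a Wigner matrix as in Section 2, independent normal side information and orthonormal Lipschitz functions $f_k$, it states that the empirical law of $(\omega_i,u_i^1,\dots,u_i^n)$ converges almost surely, in the quadratic Wasserstein distance, to the law of $(\omega,\xi_1,\dots,\xi_n)$.

Put $z=\sum_k\mathbb E[se_k]f^k$. By (19), the empirical law of $(z_i,(Jz)_i)$ has a limit. This limit is arbitrarily close to the law of $(s,Xs+Rs)$ when the $f_k$ are close enough to the $e_k$. Output $s_i=\operatorname{sign}(z_i-z_0)$, where $z_0\in(0,1/2)$ is not an atom of the limiting law of $z_i$. Then the limit of $\|S-z\|$ is also arbitrarily small. Since $\|J\|\le3$, the assertion about the stabilities follows.

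It remains to verify (4). Since $z_0$ is not an atom, $S$ is approximated in probability, to any accuracy in $\|\cdot\|$, by a smooth bounded coordinatewise function of $z$. It suffices to bound the variance of the overlap $q$ of two such smooth outputs.

On the convex set where both matrices have norm at most 3, induction in (19) gives

$$|\nabla_\omega q|^2=O(1/N),\qquad \sum_e|\nabla_eq|^2=O(1),\qquad |\nabla_e^2q|=O(N^{-1/2}).$$

Here $\nabla_e$ differentiates in the two matrix entries at position $e$. The first two bounds hold because each iterate is Lipschitz, in the normalized norm, in $\omega$ and in the matrix with its operator norm. For the third, note that the derivative of $J$ in one entry, applied to a vector with bounded coordinates, has bounded Euclidean length. By induction, the first two derivatives of every iterate in that entry have bounded Euclidean length.

Apply the Gaussian Poincaré inequality in $\omega$ and the Efron–Stein inequality in the independent pairs $(J_e,(J_t)_e)$. Outside a negligible event, resampling one pair changes it by $O(N^{-1/2}\ln N)$. Taylor's formula then gives $\operatorname{Var}q=O(N^{-1}\ln^4N)$, uniformly in $t$. ∎

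We need an approximate minimum whose reaction term $Rs$ is bounded outside a small event.

**Lemma 3.** *For every $\eta>0$ there are a scheme and a variable $s\in V$ with values $\pm1$ such that $\mathbb E\lambda_-\le\eta$ and $\Pr(|Rs|>2)\le\eta$, where $\lambda_-=\max(-\lambda,0)$.*

*Proof.* For any $\mathcal F_n$-measurable $s=\pm1$ put $\mathcal V=\mathbb E[s\,Rs]\le1$. Adjoining variables does not change $\mathcal V$. Let $\mathcal V_*$ be its supremum over all schemes and all $s$.

Suppose $s\in V$, and reverse $s$ on the event $\lambda<0$ with an independent probability $\theta$. The new value is at least $\mathcal V+2\theta\,\mathbb E\lambda_--4\theta^2$. The choice $\theta=\mathbb E\lambda_-/4$ gives

$$\mathbb E\lambda_-\le2\sqrt{\mathcal V_*-\mathcal V}. \tag{20}$$

It is therefore enough to show that any scheme can be changed, with an arbitrarily small loss of value, so that $Rs$ is arbitrarily close in $L^2$ to a variable bounded by 1.

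*Refinement.* Write each $\xi_k$ as $M^{-1/2}\sum_{l\le M}\xi_{k,l}$ with independent standard normal summands. Replace $e_k$ by the $M$ variables $\sqrt M\,e_k1_{\{\nu=l\}}$, where $\nu$ is a new uniform element of $\{1,\dots,M\}$. This is a scheme with the same value. After renumbering, the coefficients $c_k=\mathbb E[s\xi_k]$ satisfy $|c_k|\le\alpha=M^{-1/2}$. Put $c_0=0$.

*A bounded reaction term.* Let $\Delta_0=\mathbb E[s\mid\mathcal F_0]$, and let $\Delta_1,\dots,\Delta_n$ be the further martingale increments of $s$. Put

$$d_j=\|\Delta_j\|,\qquad q_k=\sum_{j\le k}d_j^2,\qquad \tau_k=\sum_{j\le k}c_j^2,\qquad q_{-1}=0.$$

Since $c_j=\mathbb E[\Delta_j\xi_j]$, we have $|c_j|\le d_j$. Let $\Psi$ be the least concave majorant on $[0,1]$ of the origin and the points $(q_k,\tau_k)$. Then $\Psi(q)\le\min(q,\tau_n)$ and $\Psi(1)=\tau_n$.

Ignoring indices with $d_j=0$, let $w_j^2$ be the slope of $\Psi$ on $[q_{j-1},q_j]$. The numbers $w_j\in[0,1]$ are nonincreasing. Summation by parts shows that

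$$W=\sum_jw_j\Delta_j\quad\text{satisfies}\quad|W|\le1.$$

Let $r_j$ be the norms of the martingale increments of $Rs$. Since $\sum_{j\le k}c_je_j$ is $\mathcal F_{k-1}$-measurable, we have $\sum_{j\ge k}r_j^2\le\sum_{j\ge k}c_j^2$ for all $k$. On a final piece of $\Psi$ with zero slope, $c_j=r_j=0$. Over the other indices $1/w_j$ is nondecreasing, so

$$\sum r_j^2/w_j\le\sum c_j^2/w_j=\sum w_jd_j^2.$$

The equality holds on each maximal linear piece of $\Psi$. Consequently

$$\mathcal V\le\sum d_jr_j\le\tfrac12\sum\big(w_jd_j^2+r_j^2/w_j\big)\le\sum w_jd_j^2=\mathbb E[sW]. \tag{21}$$

*A scheme that approximates $W$.* Take a new variable $\upsilon$, uniform on $[0,1]$, and a new random sign $\varsigma$. For $\tau=\Psi(q_{j-1})+\vartheta w_j^2d_j^2$ with $0\le\vartheta\le1$, put

$$W(\tau)=\sum_{l<j}w_l\Delta_l+1_{\{\upsilon\le\vartheta\}}w_j\Delta_j.$$

For $-\alpha^2\le\tau\le0$ put $W(\tau)=\alpha\varsigma1_{\{\upsilon\le-\tau/\alpha^2\}}$. This path has orthogonal increments, $\|W(\tau)-W(\tau')\|^2=|\tau-\tau'|$, and $W(\tau_n)=W$. Moreover, $W(\tau)$ is $\mathcal F_k$-measurable for $\tau\le\tau_k$, because $\tau_k\le\Psi(q_k)$.

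Keep $s$ and the $\xi_k$, and replace the $e_k$ by

$$e_k'=\big[W(\tau_k-\alpha^2)-W(\tau_{k-1}-\alpha^2)\big]/c_k,$$

using a new random sign when $c_k=0$. These variables are orthonormal. Each $e_k'$ is $\mathcal F_{k-1}$-measurable, since $\tau_k-\alpha^2\le\tau_{k-1}$. The new reaction term is $W(\tau_n-\alpha^2)-W(-\alpha^2)$, which lies within $2\alpha$ of $W$ in $L^2$. Thus $\Pr(|Rs|>2)\le4\alpha^2$, and by (21) the value has fallen by at most $2\alpha$.

Start with $\mathcal V$ close to $\mathcal V_*$, take $\alpha$ small, adjoin $s$, and apply (20). ∎

**7. Reversal of spins.** Fix a small $\gamma$ and take $s$ from Lemma 3 with $\eta=\gamma^{10}$. Realize it by Lemma 2 with the same $\eta$. With probability tending to one, the fraction of spins with $\lambda_i<-\gamma^{3/2}$ is at most $2\eta\gamma^{-3/2}\le\gamma^3$. The Proposition applies with $\delta=\gamma^3$. Returning to the scheme by Lemma 2, we obtain

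$$\Pr(\lambda\le r)\le Cr^2\qquad(r\ge\gamma). \tag{22}$$

Put $\bar\lambda=\max(\lambda,3\gamma)$. We shall construct a variable $s^*=\pm1$ whose stability $\lambda^*$ satisfies

$$\Pr(\lambda^*<\bar\lambda/2)\le C\delta_*. \tag{23}$$

Let $p=\Pr(\lambda\le3\gamma)\le C\gamma^2$. If $p=0$, take $s^*=s$. Otherwise adjoin

$$y=\frac{s\,(1_{\{\lambda\le3\gamma\}}-p)}{\sqrt{p(1-p)}}.$$

The variables $s,y$ are orthonormal. Hence $\zeta_1=Xs$ and $\zeta_2=Xy$ are independent standard normal variables. Put

$$h=\sqrt{\ln(1/\gamma)},\qquad \delta=C_*\delta_*,\qquad \mathcal A=\{|\zeta_1|>3,\ \ \zeta_2\operatorname{sign}\zeta_1<-h\},\qquad \theta=\delta/\Pr(\mathcal A),$$

where the absolute constant $C_*$ is chosen below. For small $\gamma$ we have $\delta\le\gamma^2$ and $\Pr(\mathcal A)=2\Phi(-3)\Phi(-h)\ge\gamma$, so $\theta\le\gamma$.

Reverse $s$ on $\mathcal A$ with an independent probability $\theta$, and call the result $s^*$. Then $\Pr(s^*\ne s)=\delta$. Write $s^*-s=f+f'$, where $f=-2\theta s1_{\mathcal A}$ is the mean over the new coin. Adjoin $f$ and then $f'$.

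The variable $f'$ is orthogonal to everything that does not depend on the coin. Hence $Rf'=0$, and $Z=Xf'$ is a normal variable of variance at most $4\delta$, independent of $\lambda$. On the event $s^*=s$,

$$\lambda^*=\lambda+s\,Rf+s\,Xf+sZ. \tag{24}$$

*The useful term.* If $|\zeta_1|>3$ and $s\ne\operatorname{sign}\zeta_1$, then $|Rs|>2$ or $\lambda<-1$. By Lemma 3 this has probability at most $2\eta$. Thus $f$ lies within $C\sqrt\eta$ in $L^2$ of $f_0=-2\theta\operatorname{sign}(\zeta_1)1_{\mathcal A}$. Since $f_0$ depends only on $\zeta_1$ and $\zeta_2$,

$$Rf_0=\mathbb E[f_0\zeta_1]\,s+\mathbb E[f_0\zeta_2]\,y,$$

where

$$\mathbb E[f_0\zeta_1]=-2\delta\,\mathbb E[\xi\mid\xi>3]\in[-8\delta,0],\qquad \mathbb E[f_0\zeta_2]=2\delta\,\mathbb E[\xi\mid\xi>h]\in[2\delta h,4\delta h].$$

Here $\delta h=C_*\gamma^2$ and $p\le C\gamma^2$. Choosing $C_*$ large, and then $\gamma$ small, we obtain

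$$s\,Rf_0\ge4\gamma\ \text{ on }\{\lambda\le3\gamma\},\qquad s\,Rf_0\ge-\gamma/4\ \text{ on }\{\lambda>3\gamma\}. \tag{25}$$

*The remaining terms.* Markov's inequality gives

$$\Pr(\lambda<-\gamma/4)\le4\eta/\gamma,\qquad \Pr\big(|R(f-f_0)|>\gamma/4\big)\le C\eta/\gamma^2.$$

The variable $Xf$ is normal with variance $4\theta\delta\le4\gamma^3$, so $\Pr(|Xf|>\gamma/4)\le2e^{-c/\gamma}$. By (22), $\mathbb E\bar\lambda^{-4}\le C\gamma^{-2}$, and independence gives

$$\Pr(|Z|>\bar\lambda/4)\le C\delta^2\,\mathbb E\bar\lambda^{-4}\le C\delta.$$

These four events and the event $s^*\ne s$ have total probability at most $C\delta$. Outside them, (24) and (25) give $\lambda^*\ge\frac34\bar\lambda-|Z|\ge\bar\lambda/2$. This proves (23).

*Proof of Theorem 2(b).* By (23), $\Pr(\lambda^*<3\gamma/2)\le C\delta_*$. Apply Lemma 2 to $s^*$ with a sufficiently small error. ∎

*Proof of Theorem 1(b).* Choose $\gamma$ as in (18), so that $\delta_*\le P_*$ for small $\varepsilon$. By (22) and (23),

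$$\mathbb E\,\Phi(-\lambda^*/\varepsilon)\le C\delta_*+\Pr(\bar\lambda\le2\varepsilon\xi)\le C\delta_*+C\varepsilon^2\,\mathbb E\big[\xi^2;\ \xi\ge\tfrac32\sqrt{\ln\ell}\big]\le CP_*.$$

Apply Lemma 2 to $s^*$ with a sufficiently small error, and then (5). ∎

**8. Discussion of results.** For uniform entries, the law $P\sim1/m$ of [1] requires about $\log_2(1/P)$ bits per matrix element to reach error $P$. By (3), within the class of stable algorithms, $(\frac12+o(1))\log_2(1/P)$ bits are necessary and sufficient as $P\to0$. Theorem 1 also supports the rule of [1] that one should maximize $\rho$. For $\rho$ close to 1, this coefficient determines the optimal error up to an absolute factor, whatever the law of the entries and the intervals.

The optimal order cannot be attained by stopping at a minimum of the discretized functional. Suppose that a stable algorithm stops at such a minimum with probability tending to one. Apply the Proposition with $\delta=\varepsilon^3$ and $r=\varepsilon$ to the event that it does so and that $\hat P\le c_1\varepsilon^2$. For small $c_1$ this event must have vanishing probability, so $P\ge c\varepsilon^2$ with probability tending to one. Reversing spins therefore gains an unbounded factor as $\varepsilon\to0$.

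The size of this gain has a simple informal explanation. Reversing $\delta N$ spins chosen from a normal tail shifts the fields by about $\delta\sqrt{\ln(1/\delta)}$ in mean-square norm. Raising $\gamma^2N$ stabilities by $\gamma$ requires a shift of norm about $\gamma^2$. Equating the two gives $\delta\asymp\delta_*$, and Sections 4 and 5 show that no stable algorithm does better in order.

For comparison with [7], let the entries be Gaussian. Sections 4 and 5 then remain valid if resampling in (4) is replaced by a Gaussian pair with correlation $1-t$. The matrix $J^0$ becomes the common part of the pair, and the Hermite expansion replaces the Hoeffding decomposition.

This version covers the randomly rounded Lipschitz algorithms of [7], once their randomness other than the rounding is fixed. Indeed, their overlap is $1-N^{-1}\sum|z_i-z_i'|+o(1)$, where $z,z'$ are the unrounded outputs clipped to $[-1,1]$, and Gaussian concentration applies. For these algorithms Theorem 2(a) replaces the unspecified $\delta(\gamma)$ by $c\gamma^2/\sqrt{\ln(1/\gamma)}$. We do not prove this for the polynomials of degree $o(N)$ that [7] also treats.

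The results have the following limits.

- They are asymptotic, with $N\to\infty$ first. The constants are not optimized and give no information at $m=1$ or $m=16$.
- Lemma 3 is an existence statement. It gives no bound on the number of steps in terms of $m$.
- The lower bounds require stability, and we do not prove that the Hopfield dynamics run to convergence is stable. In view of [5,6], some restriction on the algorithm is necessary in Theorem 2(a).
- We bound the fraction (2) of misaligned spins, and make no claim about the Hamming distance to an exact minimum of (1).
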